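# Change point detection from the largest degrees: a sharp threshold for affine preferential attachment trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhamidi, Jin and Nobel showed that changing the parameter of an affine preferential attachment tree, at a time proportional to its size $n$, alters neither the degree exponent nor the order of the maximal degrees. We determine how far this insensitivity extends. Let the parameter change from $\alpha>0$ to a different value $\beta>0$. For an explicit constant $\rho$, the $K$ largest degrees are asymptotically equal in total variation to those of a tree of size $\lfloor\rho n\rfloor$ with constant parameter $\alpha$ if and only if $K=o(n^{2/(4+\alpha)})$. The case of fixed $K$ gives the weak convergence that those authors conjectured. Below this scale, with $\beta$ unknown, the change point cannot be estimated consistently from these degrees. Above it, all three parameters can be. With a fixed number $k$ of change points the threshold is $n^{2j/(2+\alpha+2j)}$ for an explicit integer $j\le k$, and we construct examples with $j=k$. For every $\varepsilon>0$, finitely many changes can be placed so that the $n^{1-\varepsilon}$ largest degrees are indistinguishable from those of a tree of the same size with no change.

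## 1. Introduction

Preferential attachment is mostly used to explain hubs, and it is often fitted to data through the upper tail of the degree sequence. It is therefore natural to ask what the hubs record about the history of the network.

Bhamidi, Jin and Nobel [4] introduced a preferential attachment tree whose parameter changes after a positive fraction of the vertices have arrived. They proved that the limiting degree distribution changes while its exponent does not. They also proved that any fixed number of largest degrees, scaled as in the model without change, is tight and bounded away from zero, and they conjectured that these vectors converge weakly.

These results concern orders of magnitude. They leave open whether a finer look at the hubs, using exact values, gaps, ties or a growing number of vertices, would reveal the change. We answer this for trees with positive parameters and finitely many change points at times proportional to the final size. There are two aims.

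(a) We find the exact scale of the number of largest degrees that carry no evidence of a change. Below this scale the change points have the same effect as a change in the size of the tree. For one change point, the same scale separates possible from impossible estimation.

(b) We determine how many hubs can be made uninformative with $k$ change points, and construct models that attain the bound.

### 1.1. Organization of the paper

Sections 1.2 and 1.3 give the model and notation. Section 2 states the results, and Section 3 compares them with earlier work. Section 4 proves indistinguishability. Section 5 studies tail counts and shows that the threshold is sharp. Section 6 treats estimation and Section 7 constructs the examples.

### 1.2. Model formulation

The tree $\mathcal T_t$ has vertex set $[t]=\{1,\dots,t\}$, labelled in order of arrival. Write $d_i(t)$ for the out-degree (number of children) of $i$ in $\mathcal T_t$, with $d_i(t)=0$ for $i>t$. In a step with parameter $\beta>0$, vertex $t+1$ chooses the parent $i\le t$ with probability
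$$\frac{d_i(t)+1+\beta}{c_t},\qquad c_t=(2+\beta)t-1 .$$
A superscript $\alpha$ refers to the process that uses the parameter $\alpha$ at every step.

**Model with change points.** Following [4, Section 3.1], fix $k\ge1$, times $0<\gamma_1<\dots<\gamma_k<\gamma_{k+1}=1$, and parameters $\alpha,\beta_1,\dots,\beta_k>0$, with at least one $\beta_l\neq\alpha$. Put $m_l=\lfloor\gamma_ln\rfloor$. The step from $t$ to $t+1$ uses $\alpha$ if $t<m_1$, and $\beta_l$ if $m_l\le t<m_{l+1}$. We write $\theta$ for this collection of parameters and use it as a superscript. Throughout, $\theta$ is fixed and $n\to\infty$.

Let $\mathbb M_n(K)$ be the vector of the $K$ largest out-degrees of $\mathcal T_n$ in decreasing order, padded with zeros if necessary. It is not rescaled. Let
$$N_n(x)=\#\{i\le n:d_i(n)\ge x\}.$$

### 1.3. Preliminary notation

Put
$$\tau=2+\alpha,\qquad u_l=\frac1{2+\beta_l}\log\frac{\gamma_{l+1}}{\gamma_l},\qquad U=u_1+\dots+u_k .$$
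Here $u_l$ is the duration of phase $l$ in the continuous time embedding of [4]. Define a step function $\beta(s)$ on $[0,U]$ by reading the phases backwards: it equals $\beta_k$ on the first $u_k$ units of time, $\beta_{k-1}$ on the next $u_{k-1}$, and so on. Set
$$\mu_r=\int_0^U(\beta(s)-\alpha)e^{rs}\,ds,\qquad \rho=e^{-\mu_0}=\gamma_1e^{\tau U},\qquad n'=\lfloor\rho n\rfloor .$$
The *order* of $\theta$ is
$$j=\min\{r\in\{1,2,\dots\}:\mu_r\ne0\},$$
which is finite by Theorem 2.5. The critical degree and the critical number of hubs are
$$x_n^*=n^{1/(\tau+2j)},\qquad K_n^*=n(x_n^*)^{-\tau}=n^{2j/(\tau+2j)} .$$
For one change point, $\theta=(\alpha,\beta,\gamma)$, we have
$$\mu_0=(\beta-\alpha)U,\quad \mu_1=(\beta-\alpha)(e^U-1),\quad \rho=\gamma^{(\beta-\alpha)/(2+\beta)},\quad j=1,\quad K_n^*=n^{2/(4+\alpha)}. \tag{1.1}$$
We write $d_{TV}$ for the total variation distance between laws, and "whp" for "with probability tending to one".

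## 2. Results

### 2.1. Asymptotics for the largest degrees

**Theorem 2.1.** *Let $\theta$ be as in Section 1.2 and let $1\le K_n\le n$.*

*(a) We have*
$$d_{TV}\big(\mathbb M_n^\theta(K_n),\,\mathbb M_{n'}^\alpha(K_n)\big)\to0\quad\text{if and only if}\quad K_n=o(K_n^*).$$

*(b) If $K_n/K_n^*\to\infty$, there are sets $\mathcal A_n$ such that*
$$\mathbb P\big(\mathbb M_n^\theta(K_n)\in\mathcal A_n\big)\to1,\qquad \sup_{\alpha'>0,\ m\ge1}\mathbb P\big(\mathbb M_m^{\alpha'}(K_n)\in\mathcal A_n\big)\to0 .$$

Thus above the threshold no tree with a constant positive parameter, of any size, can imitate the hubs. Below it, the imitation survives even if we reveal the arrival time of every hub and the early history of the tree.

**Theorem 2.2.** *Let $x_n/x_n^*\to\infty$ and $1\le L_n=o(K_n^*)$. Then the total variation distance between*
$$\Big(\mathcal T^\theta_{L_n},\ \big(d_i^\theta(n)\mathbf 1\{d_i^\theta(n)\ge x_n\}\big)_{i\ge1}\Big)\quad\text{and}\quad\Big(\mathcal T^\alpha_{L_n},\ \big(d_i^\alpha(n')\mathbf 1\{d_i^\alpha(n')\ge x_n\}\big)_{i\ge1}\Big)$$
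*tends to zero.*

Without a change point, $n^{-1/\tau}(d^\alpha_i(n))_{i\ge1}$ converges almost surely in $\ell^r$ for every $r>\tau$ [17, Theorem 4 of the arXiv version]. Hence for fixed $K$ the vector $n^{-1/\tau}\mathbb M^\alpha_n(K)$ has a limit $\xi_K^\alpha$, and Theorem 2.1(a) gives the following.

**Corollary 2.3.** *For fixed $K$, the vector $n^{-1/\tau}\mathbb M_n^\theta(K)$ converges weakly to $\rho^{1/\tau}\xi_K^\alpha$.*

**Remark 1.** For $k=1$ this is the convergence conjectured in [4, Remark 3]. The August 2015 version of [4] prints the normalization as $n^{(1+\alpha)/(2+\alpha)}$. Its proof uses $n^{1/(2+\alpha)}$, which is the correct one.

**Remark 2.** Theorem 2.1 and Corollary 2.3 also hold for full degrees. Theorem 2.2 keeps the labels and so identifies the root. The arguments of Section 5.2 are unaffected when a count changes by one.

### 2.2. Change point estimation

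Knowing $n$ does not remove the obstruction, because different change points can have the same $\rho$.

**Theorem 2.4.** *Consider models $\theta=(\alpha,\beta,\gamma)$ with one change point, where $\alpha,\beta>0$ and $\beta\ne\alpha$.*

*(a) Let $K_n=o(n^{2/(4+\alpha)})$. For every $\gamma'\neq\gamma$ sufficiently close to $\gamma$ there is $\beta'$ such that $\theta'=(\alpha,\beta',\gamma')$ satisfies*
$$d_{TV}\big(\mathbb M_n^\theta(K_n),\mathbb M_n^{\theta'}(K_n)\big)\to0 .$$
*No estimator of the change point based on $n$, $\alpha$ and $\mathbb M_n(K_n)$ is consistent under both $\theta$ and $\theta'$.*

*(b) There is an estimator $\hat\theta$, depending only on $n$ and $\mathbb M_n(K_n)$, such that $\hat\theta\to\theta$ in probability for every $\theta$ with $K_n/n^{2/(4+\alpha)}\to\infty$.*

**Remark 3.** Several simulations in [4] use $(\alpha,\beta,\gamma)=(6,1,1/2)$. In that model the $o(n^{1/5})$ largest degrees have asymptotically the same law as in a tree with constant parameter $6$ and about $2^{5/3}n$ vertices.

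### 2.3. Multiple change points

**Theorem 2.5.** *(a) Every model with $k$ change points has $j\le k$. If $\rho=1$, then $j\le k-1$.*

*(b) Fix $0<\beta_-<\alpha<\beta_+$. For every $k\ge1$ there is a model with $j=k$ in which $\beta_1,\dots,\beta_k$ alternate between $\beta_-$ and $\beta_+$. For every $k\ge2$ and $\gamma\in(0,1)$ there is such an alternating model with $\gamma_1=\gamma$, $\rho=1$ and $j=k-1$.*

So the largest threshold that $k$ change points can produce is $n^{2k/(2+\alpha+2k)}$. Among models with $\rho=1$, where the imitating tree has the same size, it is $n^{(2k-2)/(\alpha+2k)}$. Both exponents tend to one as $k\to\infty$. In the second family, a fraction $1-\gamma$ of the vertices attach with a parameter far from $\alpha$. Yet for $k$ large the $n^{1-\varepsilon}$ largest degrees look as if nothing had changed.

**Remark 4.** A small example is $\alpha=2$, $(\beta_1,\beta_2)=(1,3)$ and $(\gamma_1,\gamma_2)=(\gamma,\gamma^{5/8})$. Here $u_1=u_2$, so $\rho=1$ and $K_n^*=n^{1/3}$.

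## 3. Discussion

### 3.1. Change point detection

The closest earlier results are Theorems 2.1, 2.2 and 3.1 of [4]. Banerjee, Bhamidi and Carmichael [1] extended the invariance of the tail, and the tightness of the maximal degrees, to general attachment functions of at most linear growth after the change. Our setting is the affine one of [4]. Within it, we replace tightness for fixed $K$ by total variation approximation for the largest possible range of $K$.

Other work uses richer observations. The estimators of [4, 1, 6] use the evolution of the network. For a complete unlabelled snapshot, Bet, Bogerd, Castro and van der Hofstad [3] showed that a change at time $n-\Delta$ is detectable when $\Delta\gg\sqrt n$. Kaddouri, Naulet and Gassiat [9] proved a first impossibility result, and Du, Gong and Xu [7] proved impossibility for $\Delta=o(\sqrt n)$. In those lower bounds the change affects a vanishing fraction of the steps. Here it affects a positive fraction, and the observation is restricted instead.

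### 3.2. Preferential attachment and tail inference

Without change points, limits of the maximal and joint degrees were obtained by Móri [12], by Peköz, Röllin and Ross [13], and by Sénizergues [17]. Pittel [15] approximates the degrees of polynomially many early vertices in the Bollobás–Riordan model up to a small relative error. Such approximations do not control total variation.

The exponent $2j/(\tau+2j)$ is familiar from tail estimation for independent samples, where it balances a relative correction $x^{-j}$ against sampling noise; see Hall and Welsh [8]. The effect of such corrections on power law fits for networks is studied in [18]. The work here is to identify $j$ and to prove the lower bound for the dependent degrees of the tree.

### 3.3. Proof techniques

In continuous time, the change points act on the law of a single degree by convolution with a fixed signed kernel whose moments of orders $1,\dots,j-1$ vanish. A hub with degree of order $x$ then contributes about $x^{-2j}$ to the squared Hellinger distance, and there are about $nx^{-\tau}$ such hubs. To add these contributions we need approximate conditional independence, which is Proposition 4.7.

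Several ingredients are borrowed. Lemma 4.6 is a form of the Pólya urn representation [2, 17]. Revealing an initial part of the history is a device also used in [9, 7]. Comparing a log-concave law with a product law through a functional inequality is in the spirit of [11]. The construction in Section 7 is the classical argument for the Markov moment problem [10].

We do not treat several edges per vertex or parameters that are zero or negative. When $K_n$ is of order $K_n^*$, we show only that the distance in Theorem 2.1(a) stays bounded away from zero.

## 4. Proofs

Constants $C,c>0$ depend only on the model parameters unless indicated otherwise, and may change from line to line. We always take $n$ large.

### 4.1. Preliminaries

For laws on a countable set put $\mathrm{Hel}^2(P,P')=\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2$. We use the following standard facts:

- $d_{TV}\le\mathrm{Hel}$, and $\mathrm{Hel}^2\le\sum(P-P')^2/P'$.
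- $\mathrm{Hel}^2$ is subadditive over products and does not increase under maps.
- For Poisson laws with means $v,v'$, we have $\mathrm{Hel}^2\le(v-v')^2/v'$.

We write $\mathrm{Gamma}(r,b)$ for the gamma law with shape $r$ and rate $b$.

**Lemma 4.1** (Roos [16, Theorem 1]). *Let $X_t$ be finitely many independent random vectors. Suppose $X_t$ equals the $i$th unit vector with probability $p_{ti}$, and is zero with the remaining probability. If $v_i=\sum_tp_{ti}>0$ for all $i$, then*
$$d_{TV}\Big(\sum_tX_t,\ \bigotimes_i\mathrm{Poisson}(v_i)\Big)\le 8.8\sum_{t,i}\frac{p_{ti}^2}{v_i}.$$

**Lemma 4.2.** *Let $\Pi$ be a finite product of laws $\mathrm{Gamma}(r_i,b_i)$ conditioned on $(z_i,\infty)$, where $r_i\ge1$ and $0\le z_i<\infty$. If $f$ is a $C^1$ probability density with respect to $\Pi$, then*
$$\int|f-1|\,d\Pi\le\sqrt\pi\int\Big(\sum_i\frac{\zeta_i}{b_i}\big(\partial_if(\zeta)\big)^2\Big)^{1/2}d\Pi(\zeta).$$

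**Proof.** Under $\Pi$, the variable $y_i=\sqrt{2b_i\zeta_i}$ has density proportional to $y^{2r_i-1}e^{-y^2/2}$ on a half-line. This is a log-concave function times the standard Gaussian density. By Caffarelli's contraction theorem [5], the increasing map that carries the standard Gaussian law to such a law is $1$-Lipschitz.

Pisier's inequality [14] states that $\mathbb E|g-\mathbb Eg|\le\sqrt{\pi/2}\,\mathbb E|\operatorname{grad}g|$ for locally Lipschitz integrable functions $g$ of a standard Gaussian vector. Apply it to $f$ composed with these maps, and use $(\partial f/\partial y_i)^2=2\zeta_i(\partial_if)^2/b_i$. ∎

### 4.2. The effect of the change points on one vertex

The *birth process with parameter $\beta$* jumps from $d$ to $d+1$ at rate $d+1+\beta$. Let $Q_\theta$ be the transition kernel obtained by running it for the times $u_1,\dots,u_k$ with the parameters $\beta_1,\dots,\beta_k$. Let $Q_\alpha$ be the kernel for time $U$ with parameter $\alpha$. For a function on $\mathbb Z$ put $\nabla f(y)=f(y-1)-f(y)$. Mass functions are extended by zero to negative integers.

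**Lemma 4.3.** *There is a real sequence $(\chi(y))_{y\ge0}$, with $|\chi(y)|\le Ce^{-cy}$ and $\sum_y\chi(y)=\mu_j$, such that for every finite measure $\nu$ on $\{0,1,\dots\}$,*
$$\nu Q_\theta=\nu Q_\alpha+\chi*\nabla^j(\nu Q_\alpha). \tag{4.1}$$

**Proof.** Put $\phi_s(w)=1+(e^s-1)(1-w)$ and $g_s(w)=w/\phi_s(w)$. The increment of the birth process is negative binomial. Started from $d$ and run for time $u$, the process has generating function $g_u^d\,\phi_u^{-(1+\beta)}$.

We have $g_u\circ g_s=g_{u+s}$ and $\phi_u\circ g_s=\phi_{u+s}/\phi_s$. Composing the phases therefore gives
$$\sum_yQ_\theta(d,y)w^y=g_U(w)^d\exp\Big(-\int_0^U(1+\beta(s))\frac{e^s(1-w)}{\phi_s(w)}\,ds\Big). \tag{4.2}$$
The same formula holds for $Q_\alpha$ with $\beta(s)\equiv\alpha$. The ratio $R(w)$ of the two generating functions does not depend on $d$, and is analytic for $|w|<(1-e^{-U})^{-1}$. Near $w=1$,
$$\log R(w)=\sum_{r\ge1}(w-1)^r\int_0^U(\beta(s)-\alpha)e^s(e^s-1)^{r-1}ds .$$
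The $r$th integral is $\mu_r$ plus a linear combination of $\mu_1,\dots,\mu_{r-1}$. Hence $R(w)=1+(w-1)^j\hat\chi(w)$, where $\hat\chi$ is analytic in the same disc and $\hat\chi(1)=\mu_j$. Let $\chi$ be its sequence of Taylor coefficients at zero. Multiplication by $w-1$ corresponds to $\nabla$, which gives (4.1). ∎

**Lemma 4.4.** *Consider the $\theta$-tree at times $m_1\le t\le n$, or the $\alpha$-tree at times $m_1\le t\le n'$. There is $\lambda>0$ such that for every vertex $i$, with $d=d_i(m_1)$,*
$$\mathbb E\big[(1+d_i(t))^r\mid\mathcal T_{m_1}\big]\le C(1+d)^r\quad(r=1,2),\qquad \mathbb E\big[e^{\lambda d_i(t)}\mid\mathcal T_{m_1}\big]\le Ce^d .$$
*The exponential bound also holds for $Q_\theta(d,\cdot)$ and $Q_\alpha(d,\cdot)$. Moreover, for all $t\geq 1$,*
$$\mathbb E\sum_{i\le t}(1+d_i^\alpha(t))^2\le Ct. \tag{4.3}$$

**Proof.** In the stated range there are $O(n)$ steps, and $c_t\ge cn$. Each step multiplies the first two moments of $1+d_i$ by at most $1+C/n$. For $0<v\le1$,
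$$\mathbb E\big[e^{vd_i(t+1)}\mid\mathcal T_t\big]\le\exp\big(v(1+2/c_t)d_i(t)+C/n\big).$$
Choose $\lambda$ so that $\lambda\prod_t(1+2/c_t)\le1$ and iterate. For the two kernels use (4.2), decreasing $\lambda$ until $e^\lambda$ lies in the disc of analyticity and $g_U(e^\lambda)\le e$.

Finally, $V_t=\mathbb E\sum_{i\le t}(d_i^\alpha(t)+1+\alpha)(d_i^\alpha(t)+2+\alpha)$ satisfies
$$V_{t+1}=\Big(1+\frac2{\tau t-1}\Big)V_t+(1+\alpha)(2+\alpha).$$
Since $\tau>2$, this gives $V_t=O(t)$. ∎

For an integer $a\ge0$ and $0<b<1$, let $\nu_{a,b}$ be the law of
$$a+\mathrm{Poisson}\big((1-b)G\big),\qquad G\sim\mathrm{Gamma}(1+\alpha+a,\,b). \tag{4.4}$$
By generating functions, this is the law at time $\log(1/b)$ of the birth process with parameter $\alpha$ started from $a$. In particular $\nu_{a,b}Q_\alpha=\nu_{a,be^{-U}}$.

**Lemma 4.5.** *There is $b_0\in(0,1/2]$ such that the following hold for $b\le b_0$ and $\nu=\nu_{a,b}$.*

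*(a) Uniformly in $a\ge2j$,*
$$\sum_{y\ge a}\frac{(\chi*\nabla^j\nu)(y)^2}{\nu(y)}\le Cb^{2j}.$$

*(b) For each $a\ge0$ there is $C_a$ such that, for $x\ge\max(1/b,2a)$,*
$$\sum_{y\ge x}\frac{(\chi*\nabla^j\nu)(y)^2}{\nu(y)}\le C_ab^{2j}e^{-bx/2}.$$

**Proof.** Fix $a$ and put $r=1+\alpha+a$. For $y\geq0$,
$$f(y):=\nu(a+y)=\frac{\Gamma(y+r)}{\Gamma(r)\,y!}\,b^r(1-b)^y\asymp(1+y)^{r-1}b^r(1-b)^y,$$
with constants depending on $a$. The $i$th difference of $\Gamma(y+r)/y!$ is $O((1+y)^{r-1-i})$, and that of $(1-b)^y$ is $O(b^i(1-b)^y)$. The product rule for differences gives, for $y\ge j$,
$$|\nabla^jf(y)|\le C_a\Big(b+\frac1{1+y}\Big)^jf(y).$$
For $0\le s\le y$ we have
$$f(y-s)\le(1-b)^{-s}f(y),\qquad \frac1{1+y-s}\le\frac{1+s}{1+y}.$$
The first of these extends the preceding bound to $0\le y<j$. Choose $b_0$ so that $\sum_s|\chi(s)|(1+s)^j(1-b_0)^{-s}<\infty$. Then
$$|\chi*\nabla^jf(y)|\le C_a\Big(b+\frac1{1+y}\Big)^jf(y). \tag{4.5}$$

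In (b) only values $y\ge x-a\ge1/(2b)$ of the argument of $f$ occur, and their total mass is at most $C_ae^{-bx/2}$. So (4.5) proves (b).

For $a=2j$ we have
$$\sum_yf(y)(1+y)^{-2j}\le Cb^r\sum_y(1+y)^\alpha(1-b)^y\le Cb^{2j},$$
so (4.5) proves (a) in this case. For $a>2j$, the law $\nu_{a,b}$ is the convolution of $\nu_{2j,b}$ with a probability measure. By Cauchy–Schwarz, such a convolution does not increase the sum in (a). ∎

### 4.3. Approximate independence of the large degrees

In this subsection fix $\beta>0$ and put $p=1/(2+\beta)<1/2$. Let $1\le\ell<m$. Start from a given tree $\mathcal T_\ell$ and grow it to size $m$ with parameter $\beta$. Write $a_i=d_i(\ell)$, so that $a_i=0$ for $i>\ell$. Given $\mathcal T_m$, sample independent variables
$$\zeta_i\sim\mathrm{Gamma}(1+\beta+d_i(m),1),\qquad i\le m. \tag{4.6}$$
Put $S_t=\zeta_1+\dots+\zeta_t$ and $s_t=(2+\beta)\,t\,(m/t)^p$.

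**Lemma 4.6.** *The vector $\zeta$ has density proportional to*
$$e^{-S_m}\prod_{i=1}^m\zeta_i^{\beta+a_i}\prod_{t=\ell}^{m-1}S_t. \tag{4.7}$$
*Given $\zeta$, the vertices $\ell+1,\dots,m$ choose their parents independently, and $t+1$ chooses $i\le t$ with probability $\zeta_i/S_t$. For fixed $r\ge-2$,*
$$\mathbb ES_t^r=s_t^r\,e^{O(1/t)},\qquad \ell\le t\le m, \tag{4.8}$$
*uniformly in $\ell$, $m$ and $\mathcal T_\ell$. If $\ell=1$, then $\mathbb E\zeta_i^r\le C_r(m/i)^{pr}$ for all $r>0$.*

**Proof.** The probability of a sequence of parents $(v_{\ell+1},\dots,v_m)$ is proportional to $\prod_i\Gamma(1+\beta+d_i(m))$. These factors cancel the normalizing constants in (4.6). The joint density of the parents and $\zeta$ is therefore proportional to
$$e^{-S_m}\prod_i\zeta_i^{\beta+a_i}\prod_{t=\ell}^{m-1}\zeta_{v_{t+1}}.$$
This proves the first two assertions.

Since $\sum_{i\le\ell}(1+\beta+a_i)=c_\ell$, the density of $(S_\ell,\dots,S_m)$ is proportional to
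$$S_\ell^{c_\ell-1}e^{-S_m}\prod_{t=\ell}^{m-1}S_t(S_{t+1}-S_t)^\beta.$$
Substitute $B_t=S_t/S_{t+1}$ successively for $t=\ell,\dots,m-1$. This shows that $S_m\sim\mathrm{Gamma}(c_m,1)$ and $B_t\sim\mathrm{Beta}((2+\beta)t,1+\beta)$, all independent. The gamma function formulas for their moments give
$$\log\mathbb EB_t^r=-\frac{r(1-p)}t+O(t^{-2}),\qquad \mathbb ES_m^r=s_m^re^{O(1/m)}.$$
Multiplying gives (4.8).

If $\ell=1$, then $\zeta_1=S_1$. For $i\geq2$ we have $\zeta_i=(1-B_{i-1})S_i$, with independent factors and $\mathbb E(1-B_{i-1})^r\le C_ri^{-r}$. This gives the last assertion. ∎

Put $b_i=(\max(i,\ell)/m)^p$. Fix $\eta>0$ and deterministic thresholds $z_i\in[0,\infty]$, such that $z_i=\infty$ whenever $b_i>1-\eta$. Define
$$H=\{i\le m:\zeta_i>z_i\},\qquad Z=\sum_{i\in H}\zeta_i .$$
For $z_i<\infty$, let $\tilde\nu_i$ be the law of $a_i+\mathrm{Poisson}((1-b_i)G_i)$, where $G_i$ is $\mathrm{Gamma}(1+\beta+a_i,b_i)$ conditioned on $G_i>z_i$.

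The next result says that the degrees in $H$ are nearly independent when their total weight is small compared with $s_\ell\asymp\ell/b_\ell$. The number of vertices in $H$ does not enter.

**Proposition 4.7.** *Given $H$, let $(\tilde d_i)_{i\in H}$ be independent with laws $\tilde\nu_i$. Then*
$$d_{TV}\Big(\big(H,(d_i(m))_{i\in H}\big),\ \big(H,(\tilde d_i)_{i\in H}\big)\Big)\le C(\beta,\eta)\Big(\frac{b_\ell\,\mathbb EZ}{\ell}\Big)^{1/2}.$$

**Proof.** Write $\delta=(b_\ell\,\mathbb EZ/\ell)^{1/2}$, and put
$$A_i=\sum_{t=\max(i,\ell)}^{m-1}\frac1{S_t},\qquad \Delta=\max_{i\le m}|A_i-(1-b_i)| .$$
If $S_t$ is replaced by $s_t$, the sum differs from $1-b_i$ by at most $b_\ell/\ell$, by comparison with an integral. By (4.8), $\mathbb E(s_t/S_t-1)^2\le C/t$. Minkowski's inequality and $p<1/2$ now give
$$\|\Delta\|_2\le\frac{b_\ell}{\ell}+Cm^{-p}\sum_{t\ge\ell}t^{p-3/2}\le\frac{Cb_\ell}{\sqrt\ell}. \tag{4.9}$$
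We make three replacements.

*Step 1.* Condition on $\zeta$. By Lemmas 4.6 and 4.1, we may replace $(d_i(m)-a_i)_{i\in H}$ by independent Poisson variables with means $\zeta_iA_i$. The cost in total variation is at most
$$8.8\sum_{i\in H}\frac{\zeta_i}{A_i}\sum_{t=\max(i,\ell)}^{m-1}S_t^{-2}\le\frac{8.8\,Z}{S_\ell}.$$
The cost is also at most one, so it is at most $3(Z/S_\ell)^{1/2}$. By Cauchy–Schwarz and (4.8), its expectation is at most $C\delta$.

*Step 2.* Replace the means $\zeta_iA_i$ by $\zeta_i(1-b_i)$. The squared Hellinger distance between the two product laws is at most $\Delta^2Z/\eta$. By Cauchy–Schwarz and (4.9), the expected cost is at most $C\delta$.

*Step 3.* Condition on $\mathcal G=\sigma(H,(\zeta_i)_{i\notin H})$. Let $\Pi$ be the product of the laws of the $G_i$ for $i\in H$. By (4.7), the conditional law of $(\zeta_i)_{i\in H}$ has a smooth positive density $f$ with respect to $\Pi$, and
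$$\partial_i\log f=b_i-1+A_i .$$
Since $b_i\ge b_\ell$, Lemma 4.2 gives
$$\int|f-1|\,d\Pi\le\sqrt\pi\int\Delta\,(Z/b_\ell)^{1/2}f\,d\Pi=\sqrt\pi\;\mathbb E\big[\Delta\,(Z/b_\ell)^{1/2}\mid\mathcal G\big].$$
By Cauchy–Schwarz and (4.9), the expectation of the right side is at most $C\delta$. So we may replace $(\zeta_i)_{i\in H}$ by a sample from $\Pi$. The resulting degrees have the law of $(\tilde d_i)_{i\in H}$. ∎

We return to the model with change points.

**Corollary 4.8.** *Condition on $\mathcal T_{m_1}$, fix $H\subset[m_1]$, and put $W=\sum_{i\in H}(1+d_i(m_1))$. Then*
$$d_{TV}\Big((d_i^\theta(n))_{i\in H},\ \bigotimes_{i\in H}Q_\theta(d_i(m_1),\cdot)\Big)\le C\sqrt{W/n}.$$
*The same bound holds for $(d_i^\alpha(n'))_{i\in H}$ and $Q_\alpha$.*

**Proof.** Let $W_l=\sum_{i\in H}(1+d_i(m_l))$. Given $\mathcal T_{m_l}$, apply Proposition 4.7 with $(\ell,m,\beta)=(m_l,m_{l+1},\beta_l)$. Take $z_i=0$ on $H$ and $z_i=\infty$ elsewhere. Here $\log(1/b_\ell)=u_l+O(1/n)$, so $\eta$ can be chosen independently of $n$. The first moment estimate in the proof of Lemma 4.4 gives $\mathbb E[Z\mid\mathcal T_{m_l}]\le CW_l$.

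As noted after (4.4), $\tilde\nu_i$ is the law of the birth process run for time $\log(1/b_\ell)$. Changing this time to $u_l$ costs at most $CW_l/n$, which bounds the probability of a jump in an initial interval of length $O(1/n)$. Distances are at most one, so the error in phase $l$ is at most $C\sqrt{W_l/n}$. Sum over the phases, using Jensen's inequality and $\mathbb E[W_l\mid\mathcal T_{m_1}]\le CW$.

For the $\alpha$-tree there is a single phase, of duration $\tau^{-1}\log(n'/m_1)=U+O(1/n)$. ∎

### 4.4. Proof of Theorem 2.2

Lowering $x=x_n$ only reveals more. We may therefore assume that $x$ is an integer with
$$x/x_n^*\to\infty,\qquad x\le x_n^*\log n,\qquad nx^{-\tau}\ge L_n .$$
Fix a large integer $h\ge2j$. Constants that depend on $h$ carry a subscript. We let $n\to\infty$ first and then $h\to\infty$. Put
$$m=m_1,\qquad z=x\min(e^{-U}/4,\ \lambda/5),\qquad i_0=mz^{-\tau},\qquad \ell=\lceil h^\tau i_0\rceil .$$
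Then $i_0\to\infty$ and $L_n\le\ell=o(n)$. With $b_i=(\max(i,\ell)/m)^{1/\tau}$, we have $h\le b_\ell z\le2h$.

Use the same tree $\mathcal T_m$ in both models, and sample $\zeta$ as in (4.6) with $\beta=\alpha$. Given $\mathcal T_m$, the later growth is independent of $\zeta$. Let $a_i=d_i(\ell)$ and define
$$z_i=\begin{cases}\infty&\text{if }b_i>b_0,\\ 0&\text{if }b_i\le b_0\text{ and }a_i\ge h,\\ z&\text{otherwise.}\end{cases}$$
These thresholds are functions of $\mathcal T_\ell$. Define $H$ and $Z$ as in Section 4.3.

**Step 1: $H$ contains every vertex of large final degree.** Viewed unconditionally, $(\mathcal T_m,\zeta)$ is the construction of Lemma 4.6 started from one vertex. Hence
$$\mathbb E\zeta_i^r\le C_r(m/i)^{r/\tau}\qquad(r>0). \tag{4.10}$$
If $b_i>b_0$, then $i\ge cm$ and $\mathbb P(\zeta_i>z)\le C_rz^{-r}$. Since $z$ grows polynomially in $n$, a union bound with large $r$ shows that whp all $i\in[m]\setminus H$ have $\zeta_i\le z$.

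By (4.6) and a Chernoff bound, $\mathbb P(\zeta_i\le z,\ d_i(m)>2z)\le e^z2^{-2z}$. So whp all vertices outside $H$ have $d_i(m)\le2z$. This includes those born after time $m$. By Lemma 4.4, each vertex with $d_i(m)\le 2z$ reaches out-degree $x$ with probability at most $Ce^{2z-\lambda x}\le Ce^{-3z}$. Thus, in both models, whp no vertex outside $H$ has final out-degree at least $x$.

**Step 2: $H$ has small weight.** Use (4.10) with $r=1$ for $i\le i_0$, and with some $r>\tau$ for $i>i_0$. This gives
$$\sum_i\mathbb E[\zeta_i;\zeta_i>z]\le Ci_0z,\qquad \sum_i\mathbb P(\zeta_i>z)\le Ci_0 .$$
For $i\le\ell$,
$$\mathbb E[\zeta_i\mid\mathcal T_\ell]=(1+\alpha+a_i)\prod_{t=\ell}^{m-1}\Big(1+\frac1{\tau t-1}\Big)\le\frac{C(1+a_i)}{b_\ell}.$$
By (4.3), the vertices with $a_i\ge h$ therefore contribute at most $C\ell/(hb_\ell)$ to $\mathbb EZ$. It follows that
$$\frac{b_\ell\,\mathbb EZ}{\ell}\le Ch^{1-\tau}+\frac Ch\le\frac Ch,\qquad \mathbb E|H|\le C_hnx^{-\tau}. \tag{4.11}$$
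In particular $\mathbb EZ\le Cm(\ell/m)^{1-1/\tau}=o(n)$.

Given $\mathcal T_m$, the variables $\zeta_i$ and $\mathbf 1\{\zeta_i>z_i\}$ have nonnegative covariance. Hence the weight $W$ in Corollary 4.8 satisfies $\mathbb EW\le\mathbb EZ=o(n)$.

**Step 3: reduction to product laws.** Apply Corollary 4.8, and then Proposition 4.7 conditionally on $\mathcal T_\ell$. By Step 2 and Jensen's inequality, at a total cost of $Ch^{-1/2}+o(1)$ we may assume the following. Given $(\mathcal T_\ell,H)$, the final degrees of the vertices $i\in H$ are independent, with laws
$$P_i=\tilde\nu_iQ_\theta\quad\text{and}\quad P_i'=\tilde\nu_iQ_\alpha$$
in the two models. The law of $(\mathcal T_\ell,H)$ is the same in both.

**Step 4: comparison of one coordinate.** Let $\bar P_i,\bar P_i'$ be the images of these laws under $y\mapsto y\mathbf 1\{y\ge x\}$. We claim that, uniformly in $\mathcal T_\ell$ and in $i$ with $z_i<\infty$,
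$$\mathrm{Hel}^2(\bar P_i,\bar P_i')\le C_hx^{-2j}. \tag{4.12}$$

If $z_i=0$, then $i\le\ell$, $a_i\ge2j$ and $\tilde\nu_i=\nu_{a_i,b_\ell}$. Lemmas 4.3 and 4.5(a) give the bound $Cb_\ell^{2j}\le C_hx^{-2j}$.

Now let $z_i=z$, so that $a_i<h$ and $h/z\le b_i\le b_0$. Let $G\sim\mathrm{Gamma}(1+\alpha+a_i,b_i)$, without conditioning, and put $q=\mathbb P(G>z)$. Comparison with the shapes $1$ and $1+\alpha+h$ gives
$$e^{-z/2}\le e^{-b_iz}\le q\le1-c_h .$$
Obtain $Y$ and $Y'$ by applying $Q_\theta$ and $Q_\alpha$ to $a_i+\mathrm{Poisson}((1-b_i)G)$. Their laws conditioned on $G>z$ are $P_i$ and $P_i'$. By Lemma 4.4,
$$\mathbb P(G\le2z,\ Y\ge x)\le Ce^{h+2(e-1)z-\lambda x}\le C_he^{-z}, \tag{4.13}$$
and likewise for $Y'$. So on $[x,\infty)$, the measures $qP_i$ and $qP_i'$ are obtained from the laws of $Y$ and $Y'$ by removing mass at most $C_he^{-z}$.

Apply Lemmas 4.3 and 4.5(b) with $b=b_ie^{-U}$, noting that $bx\ge4b_iz\ge1$. Using $|\sqrt v-\sqrt{v'}|^2\le|v-v'|$ for the removed masses, we obtain
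$$D:=\sum_{y\ge x}\Big(\sqrt{P_i(y)}-\sqrt{P_i'(y)}\Big)^2\le\frac{C_h}{q}\Big(b_i^{2j}e^{-2b_iz}+e^{-z}\Big)\le C_h\Big(b_i^{2j}e^{-b_iz}+e^{-z/2}\Big)\le C_hx^{-2j}.$$

It remains to treat the atom at zero. The survival function of $G$ is log-concave, so $\mathbb P(G>2z\mid G>z)\le q\le1-c_h$. With (4.13), this gives $\bar P_i'(0)\ge c_h/2$ for large $n$. By Cauchy–Schwarz, $|\bar P_i(0)-\bar P_i'(0)|\le2\sqrt D$. The atom therefore contributes at most $8D/c_h$, and (4.12) follows.

**Conclusion.** By Steps 1 and 3, (4.11) and (4.12), the distance in the theorem is at most
$$Ch^{-1/2}+o(1)+\big(C_hnx^{-\tau-2j}\big)^{1/2}.$$
The last term tends to zero because $x/x_n^*\to\infty$. Let $n\to\infty$ and then $h\to\infty$. ∎

## 5. Analysis of the tail counts

### 5.1. Expectation and variance bounds

The limiting out-degree distribution without change has the tail
$$F_\alpha(x)=\prod_{i=0}^{x-1}\frac{i+1+\alpha}{i+3+2\alpha}=\kappa_\alpha\frac{\Gamma(x+1+\alpha)}{\Gamma(x+3+2\alpha)},\qquad \kappa_\alpha=\frac{\Gamma(3+2\alpha)}{\Gamma(1+\alpha)},$$
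for integers $x\ge0$. Put $F_\alpha(x)=1$ for $x<0$. Bounds like those in the next lemma are standard; related variance bounds are used in [18]. We include a proof because we need uniformity in the parameter.

**Lemma 5.1.** *For all $\alpha>0$, $m\ge1$ and integers $x\ge0$,*
$$|\mathbb EN_m^\alpha(x)-mF_\alpha(x)|\le2 .$$
*With or without change points, $\operatorname{Var}N_m(x)\le\mathbb EN_m(x)$.*

**Proof.** Let $\epsilon_m(x)=\mathbb EN_m^\alpha(x)-(m-1/\tau)F_\alpha(x)$. For $x\ge1$ we have $(x+\alpha)\nabla F_\alpha(x)=\tau F_\alpha(x)$. The attachment rule then gives
$$\epsilon_{m+1}(x)=(1-q)\,\epsilon_m(x)+q\,\epsilon_m(x-1),\qquad q=\frac{x+\alpha}{\tau m-1}.$$
Here $q\le1$ for $x\le m$, and $\epsilon_m(0)=1/\tau$.

The $i$th factor of $F_\alpha$ is at most $(i+1)/(i+2)$, so $F_\alpha(x)\le1/(x+1)$. For $x\ge m$ we have $N_m(x)=0$, and hence $|\epsilon_m(x)|\le1$. Induction on $m$ gives $|\epsilon_m(x)|\le1$ for all $x\geq 0$, which proves the first claim.

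Each $d_i(t)$ is a Markov chain with increments $0$ or $1$. Its kernels $P_t^i$, with jump probabilities capped at one on unreachable states, preserve nondecreasing functions. Two distinct vertices never gain a child in the same step. So for nondecreasing $f,g$ and $i\ne i'$,
$$\mathbb E\big[f(d_i(t+1))\,g(d_{i'}(t+1))\mid\mathcal T_t\big]\le P_t^if(d_i(t))\;P_t^{i'}g(d_{i'}(t)).$$
Indeed, the right side exceeds the left by the product of the two jump probabilities and the increments of $f$ and $g$. Iterating backwards shows that the events $\{d_i(m)\ge x\}$ have nonpositive covariances. ∎

Put $\Lambda=\tau(\tau+1)\cdots(\tau+j-1)\,\mu_j\ne0$.

**Proposition 5.2.** *Uniformly in large $n$ and integers $x\ge1$,*
$$\mathbb EN_n^\theta(x)=\rho nF_\alpha(x)\big(1+\Lambda x^{-j}+O(x^{-j-1})\big)+O(1).$$

**Proof.** Consider a vertex with out-degree $d$ at a time $t\ge m_1$. Compare one step with parameter $\beta$ to the birth process run for time
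$$\frac{\log(1+1/t)}{2+\beta}=\frac1{c_t}+O(n^{-2}).$$
The two laws differ by at most $C(1+d)^2/n^2$ in total variation. Sum over the steps using Lemma 4.4, and adjust the duration of each phase by $O(1/n)$. It follows that a vertex of $\mathcal T_{m_1}$ with out-degree $d$ has a final law within $C(1+d)^2/n$ of $Q_\theta(d,\cdot)$.

By (4.3), these errors have expected sum $O(1)$. By Lemma 4.4, later vertices contribute $O(ne^{-cx})$ to the expected count. Let $\nu(d)$ be the expected number of vertices of out-degree $d$ in $\mathcal T_{m_1}$. We have shown that
$$\mathbb EN_n^\theta(x)=\nu Q_\theta[x,\infty)+O(1+ne^{-cx}).$$
The same argument for the $\alpha$-tree, together with Lemma 5.1, gives
$$\nu Q_\alpha[x,\infty)=\rho nF_\alpha(x)+O\big(1+ne^{-c\max(x,0)}\big),\qquad x\in\mathbb Z .$$
Sum (4.1) over $[x,\infty)$. Since $\chi$ decays exponentially,
$$\mathbb EN_n^\theta(x)=\rho n\big(F_\alpha+\chi*\nabla^jF_\alpha\big)(x)+O(1+ne^{-cx}).$$
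For $x\ge j$, direct calculation gives
$$\nabla^jF_\alpha(x)=\tau(\tau+1)\cdots(\tau+j-1)\,\kappa_\alpha\frac{\Gamma(x+1+\alpha-j)}{\Gamma(x+3+2\alpha)} .$$
As $\sum_y\chi(y)=\mu_j$, we get $\chi*\nabla^jF_\alpha(x)=F_\alpha(x)(\Lambda x^{-j}+O(x^{-j-1}))$. The term $ne^{-cx}$ is absorbed in the resulting error. ∎

### 5.2. Proof of Theorem 2.1

**Sufficiency in (a).** Let $K_n=o(K_n^*)$. Choose integers $x$ with $x/x_n^*\to\infty$ and $nx^{-\tau}/K_n\to\infty$. By Lemma 5.1, Proposition 5.2 and Chebyshev's inequality, both trees whp have at least $K_n$ vertices of out-degree at least $x$. On this event the $K_n$ largest out-degrees are a function of the data in Theorem 2.2.

**Necessity in (a).** Suppose that $K_n\ge cK_n^*$ along a subsequence. Take $x=\lceil C_0x_n^*\rceil$, with $C_0$ so large that $N=N_n^\theta(x)$ and $N'=N_{n'}^\alpha(x)$ have means at most $K_n/2$. Whp both counts are below $K_n$, and can then be read from the $K_n$ largest out-degrees.

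The difference $\delta$ of their means has absolute value of order $nx^{-\tau-j}\asymp\sqrt{K_n^*}$. Their variances are $O(K_n^*)$. Under a maximal coupling, Cauchy–Schwarz gives
$$\delta^2\le d_{TV}(N,N')\,\big(\delta^2+2\operatorname{Var}N+2\operatorname{Var}N'\big).$$
So the distance is bounded away from zero along the subsequence.

**Part (b).** Choose integers $x\to\infty$ with $x=o(x_n^*)$ and $nx^{-\tau}=o(K_n)$. Choose $\epsilon_n\to0$ so slowly that $\epsilon_nx\to\infty$ and $\epsilon_n^2nx^{-\tau-2j}\to\infty$. Put
$$\bar N(y)=\rho nF_\alpha(y)(1+\Lambda y^{-j}).$$
Let $\mathcal A_n$ be the event that the tail counts $N(y)$ of the observed tree satisfy
$$|N(y)/\bar N(y)-1|\le\epsilon_nx^{-j}\qquad\text{for }y=x,2x,4x .$$
All accepted counts are below $K_n$, so this event is determined by the $K_n$ largest out-degrees. It holds whp under $\theta$, by Proposition 5.2 and Chebyshev's inequality.

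Suppose that along a subsequence it has probability at least $\delta>0$ for trees with constant parameters $\alpha_n'$ and sizes $m'_n$. By Lemma 5.1, each of the three means $v$ lies within $\sqrt{v/\delta}$ of its accepted interval. Since $\bar N(y)^{-1/2}=o(x^{-j})$, the first part of that lemma gives
$$m'_nF_{\alpha_n'}(y)=\rho nF_\alpha(y)\big(1+\Lambda y^{-j}+o(x^{-j})\big),\qquad y=x,2x,4x .$$
Put $J_y(\alpha)=\log\big(F_\alpha(y)/F_\alpha(2y)\big)$. Taking ratios, we find
$$J_y(\alpha_n')-J_y(\alpha)=\Lambda(1-2^{-j})y^{-j}+o(x^{-j}),\qquad y=x,2x. \tag{5.1}$$
On the other hand,
$$J_y'(\alpha)=\sum_{i=y}^{2y-1}\frac{i-1}{(i+3+2\alpha)(i+1+\alpha)}$$
is nonnegative, and tends to $\log2$ uniformly on bounded sets as $y\to\infty$. Hence (5.1) forces $\alpha_n'\to\alpha$. The left sides of (5.1) at $y=x$ and $y=2x$ then have ratio tending to $1$. The right sides have ratio tending to $2^j$. This is a contradiction. ∎

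## 6. Consistency of the estimator

We prove Theorem 2.4.

**Part (a).** The map $\beta\mapsto(\beta-\alpha)/(2+\beta)$ is continuous and strictly increasing. By (1.1), for $\gamma'$ near $\gamma$ there is $\beta'$ near $\beta$ giving the same $\rho$. By Theorem 2.1(a), both $\mathbb M_n^\theta(K_n)$ and $\mathbb M_n^{\theta'}(K_n)$ are within $o(1)$ of $\mathbb M^\alpha_{n'}(K_n)$ in total variation. The triangle inequality completes the proof.

**Part (b).** Let $\hat x$ be the smallest power of two that exceeds both $\log n$ and the last entry of $\mathbb M_n(K_n)$. The counts $N_n(y)$ with $y\ge\hat x$ are observed. Define $(\hat v_0,\hat\tau,\hat v_1)$ by the three linear equations
$$\log\frac{N_n(y)}n=\hat v_0-\hat\tau\log y+\frac{\hat v_1}{y},\qquad y=\hat x,\ 2\hat x,\ 4\hat x. \tag{6.1}$$
Whenever a quantity in this construction is undefined, give the estimator an arbitrary value.

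For the analysis, choose integers $\bar x\ge\log n$ with $\bar x=o(n^{1/(\tau+2)})$ and $n\bar x^{-\tau}=o(K_n)$. Whp $N_n(\bar x)<K_n$, and then $\hat x\le2\bar x$. For every $\epsilon>0$, summing over the powers of two in $[\log n,8\bar x]$ gives
$$\sum_y\mathbb P\Big(\Big|\frac{N_n(y)}{\mathbb EN_n(y)}-1\Big|>\frac\epsilon y\Big)\le\frac{C\bar x^{\tau+2}}{\epsilon^2n}\to0 .$$
Stirling's formula gives
$$F_\alpha(y)=\kappa_\alpha y^{-\tau}\Big(1-\frac{3\tau(1+\alpha)}{2y}+O(y^{-2})\Big).$$
Combining these facts with Proposition 5.2, we have, uniformly over those powers of two,
$$\log\frac{N_n(y)}n=v_0-\tau\log y+\frac{v_1+o_P(1)}{y},$$
where
$$v_0=\log(\rho\kappa_\alpha),\qquad v_1=\tau\Big(\mu_1-\frac{3(1+\alpha)}2\Big).$$

In the unknowns $(\hat v_0-\hat\tau\log\hat x,\ \hat\tau,\ \hat v_1/\hat x)$, the system (6.1) has the fixed invertible matrix with rows $(1,-r\log2,2^{-r})$, $r=0,1,2$. Each of these unknowns therefore has error $o_P(1/\hat x)$. It follows that $(\hat v_0,\hat\tau,\hat v_1)\to(v_0,\tau,v_1)$ in probability.

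Finally, $(v_0,\tau,v_1)$ determines $(\alpha,\mu_0,\mu_1)$ continuously. By (1.1), $\mu_0\neq0$ and $\mu_1/\mu_0=(e^U-1)/U$, which is strictly increasing in $U$. This determines $U$, and then
$$\beta=\alpha+\mu_0/U,\qquad \gamma=e^{-(2+\beta)U}.$$
Applying these continuous maps to $(\hat v_0,\hat\tau,\hat v_1)$ gives a consistent estimator $\hat\theta$. ∎

## 7. Construction of the examples

We prove Theorem 2.5.

**Part (a).** The function $\beta(s)-\alpha$ is not identically zero and changes sign at most $k-1$ times. Hence there is a nonzero polynomial $R$ of degree at most $k-1$ with $(\beta(s)-\alpha)R(e^s)\ge0$ almost everywhere. For every $r$,
$$\int_0^U(\beta(s)-\alpha)e^{rs}R(e^s)\,ds>0 .$$
So $\mu_r,\dots,\mu_{r+k-1}$ cannot all vanish. The cases $r=1$ and $r=0$ give the two assertions.

**Part (b).** The case $k=1$ follows from (1.1). Let $k\ge2$, $r\in\{0,1\}$ and $U>0$. Let $\mathcal C\subset\mathbb R^k$ be the set of vectors
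$$\Big(\int_0^Uf(s)e^{is}\,ds\Big)_{i=r}^{r+k-1},$$
where $f:[0,U]\to[\beta_--\alpha,\ \beta_+-\alpha]$ is measurable. This set is convex, and it is compact by weak-* compactness. It contains a neighbourhood of the origin, because the exponentials are linearly independent. It therefore has a boundary point $(0,\dots,0,v)$ with $v>0$. Let $f$ represent this point.

A supporting hyperplane gives a nonzero polynomial $R$ of degree at most $k-1$ such that $f$ maximizes $\int_0^U f(s)e^{rs}R(e^s)\,ds$. Thus, almost everywhere, $\alpha+f$ equals $\beta_+$ where $R(e^s)>0$ and $\beta_-$ where $R(e^s)<0$. It is an alternating step function with at most $k$ pieces. Since $k-1$ consecutive moments of $f$ vanish, the argument of part (a) shows that it has exactly $k$ pieces.

Set $\beta(s)=\alpha+f(s)$. Read off the values $\beta_k,\dots,\beta_1$ and the lengths $u_k,\dots,u_1$ from left to right. Define the change points by
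$$\gamma_{k+1}=1,\qquad \gamma_l=\gamma_{l+1}e^{-(2+\beta_l)u_l}.$$
For $r=1$ this model has $j=k$. For $r=0$ it has $\rho=1$, $j=k-1$ and $\gamma_1=e^{-\tau U}$, so the choice $U=\tau^{-1}\log(1/\gamma)$ gives $\gamma_1=\gamma$. ∎
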